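# Selecting Chromosomes by Coordinate Descent: Lower Bounds for Two Threshold Traits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In genomic block selection, one of $C$ copies is picked for each of $M$ blocks to minimize a loss of the summed polygenic scores. Zuk (WABI 2026) proposed Block-Coordinate-Descent (BCD) with restarts, found it optimal on every simulated threshold-loss instance, and suggested that Gaussian scores give it a benign landscape. We show that this fails as $M$ grows. We consider two equally weighted threshold traits with prevalences at most $1/2$ and i.i.d. Gaussian block scores. The scores explain at most 19% of the liability variance, or at most 20% if $C\le17$. For fixed $C\ge2$, with probability $1-e^{-\Omega(M)}$, BCD run to convergence from a random start ends with a loss $e^{\Theta(M)}$ times the optimum. If the prevalences differ, the same holds for the complete algorithm, with both of its deterministic initializations and $e^{\tau M}$ restarts for some $\tau>0$. If they are equal, its greedy initialization has ratio $e^{o(M)}$. In either case, rounding a linear program gives ratio $M^{o(1)}$ with probability tending to one. The lower bound rests on a family of potentials for BCD and allows any number of sweeps. We also show that this number can be exponential in the worst case, already for two traits and two copies.

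**2012 ACM Subject Classification** Mathematics of computing → Combinatorial optimization; Applied computing → Computational genomics

**Keywords and phrases** genomic block selection, coordinate descent, average-case analysis, local search, lower bounds

## 1 Introduction

Chromosome substitution and transfer make it possible to assemble a genome from parts of several donors. When several traits matter, the parts must be chosen jointly, because the value of improving one trait depends on the scores of the others. Zuk [13] formalized this task, proved it weakly NP-hard, and proposed a Block-Coordinate-Descent (BCD) heuristic that re-optimizes one block at a time in cyclic order.

With ten restarts, BCD found the optimum of all threshold-loss instances simulated in [13], which had at most 23 blocks. That paper suggests that a few restarts suffice with high probability under its Gaussian model. It recommends BCD for finer subdivisions of the genome and leaves approximation guarantees open.

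Most lower bounds for local search concern adversarial inputs. Examples include PLS-completeness results [6, 11] and exponentially long improving sequences for clustering and scheduling [7, 10]. For random inputs, the local optima of number partitioning have been counted [3], and a fixed number of cyclic sweeps has been analyzed for spin glasses [1]. Neither kind of analysis determines where a complete run ends. A cyclic algorithm meets the same data in the same order on every sweep, and might gradually repair its early mistakes. We know of no earlier lower bound for BCD in the model of [13].

We address two questions:

1. Does BCD with restarts stay close to optimal on Gaussian instances as the number of blocks grows?
2. How much can more restarts, more sweeps or a better initialization help?

We make three contributions, all for two threshold traits. First, we determine the order of the exponent in BCD's approximation ratio. For i.i.d. Gaussian scores, under an explicit bound on the variance they explain, random restarts give ratio $e^{\Theta(M)}$. So does the complete algorithm of [13], unless the two prevalences are equal (Theorem 1). Second, we show that convex functions of the difference between the two scores yield potentials for BCD. This lets us control all later sweeps using only estimates for the first (Section 3). Third, we give two complementary bounds: a linear-programming initialization has ratio $M^{o(1)}$ on the same random instances, and BCD needs exponentially many sweeps in the worst case (Section 4).

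The potentials build on two earlier ideas. Integrals of best-reply functions serve as potentials in games with a scalar aggregate [2, 5], and every convex function is an entropy for a scalar conservation law [4]. The two-threshold elements of Section 3.3 are analogous to the relays in Preisach's model of hysteresis [8].

## 2 The Two-Trait Selection Problem

### 2.1 Background and Statistical Model

Copy $j\in[C]$ of block $i\in[M]$ has score $X_{ijk}$ for trait $k\in\{1,2\}$. The scores are i.i.d. $N(0,\sigma^2/M)$, where $\sigma^2\in(0,1)$ is the fraction of liability variance they explain. This is the model of [13, eq. (11)] with equal blocks, unrelated sources and score covariance $\sigma^2\mathbf I_2$.

A selection $\mathbf c\in[C]^M$ has score vector $\boldsymbol X_{\mathbf c}=\sum_iX_{ic_i\bullet}$. For prevalences $K_1,K_2\in(0,1/2]$, the equally weighted threshold-linear loss is

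$$\mathcal L(\mathbf x)=\sum_{k=1}^2\Phi\Big(\frac{z_k-x_k}{\sqrt{1-\sigma^2}}\Big),\qquad z_k=\Phi^{-1}(K_k),\tag{1}$$

where $\Phi$ is the standard Normal distribution function, with density $\phi$. Write $\mathcal L^\star=\min_{\mathbf c}\mathcal L(\boldsymbol X_{\mathbf c})$.

A *visit* to a block selects its best copy given the other blocks, keeping the current copy if it is already best. A *sweep* visits blocks $1,\dots,M$ in order. A *run* repeats sweeps until one changes nothing. Algorithm 2 of [13] returns the best outcome of $R$ runs, with these initializations:

- *Whole-genome:* the best selection of the form $(j,\dots,j)$.
- *Greedy:* $c_i=\arg\min_j\mathcal L(X_{ij\bullet})$ for every $i$.
- *Random:* $R-2$ uniformly random selections.

▶ **Theorem 1.** *In the model above, fix $C\ge2$, $K_1,K_2\in(0,1/2]$ and $\sigma^2\in(0,1)$ with*

$$\gamma\equiv\frac{\sigma^2}{1-\sigma^2}<\frac{C}{3\sqrt2\,(C-1)}.\tag{2}$$

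*There is $\tau>0$ such that, for all large $M$ and all $R\le e^{\tau M}$, the following hold with probability at least $1-e^{-\tau M}$.*

*(i) The runs from the whole-genome and random initializations all end at selections $\mathbf c$ with*
$$e^{\tau M}\le\mathcal L(\boldsymbol X_{\mathbf c})/\mathcal L^\star\le e^{M/\tau}.$$

*(ii) If $K_1\ne K_2$, the same holds for the greedy run, and hence for the output of the algorithm.*

*If $K_1=K_2$, then for each $\eta>0$ the greedy initialization has loss at most $e^{\eta M}\mathcal L^\star$ with probability $1-e^{-\Omega(M)}$.*

Condition (2) holds for every $C$ when $\sigma^2\le0.19$. For the value $\sigma^2=0.2$ simulated in [13], it holds for all $C\le17$.

### 2.2 Preliminaries

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(M)}$. This rate may depend on every fixed parameter. In contrast, $A$ denotes a positive constant that depends only on $C,\sigma,K_1,K_2$. Its value may change between occurrences. We write $x_+=\max(x,0)$, and $\mu$ for the expected maximum of $C$ independent standard Normals.

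**Coordinates.** Let $g_{ijk}=\sqrt M X_{ijk}/\sigma$, and let $g_i$ be the array of these scores in block $i$. Define

$$y_{ij}=\tfrac12(g_{ij1}+g_{ij2}),\qquad d_{ij}=g_{ij1}-g_{ij2},\qquad \Delta_i=\max_{j,j'}\|g_{ij\bullet}-g_{ij'\bullet}\|_1 .$$

The variables $y_{ij}\sim N(0,1/2)$ and $d_{ij}\sim N(0,2)$ are all independent. The *state* of a selection is the vector $S$ with $S_k=\sum_ig_{ic_ik}-z_k\sqrt M/\sigma$. Its *mean* is $Y=(S_1+S_2)/2$ and its *imbalance* is $D=S_1-S_2$. With $\epsilon=\sqrt{\gamma/M}$, the loss becomes

$$L(S)=\Phi(-\epsilon S_1)+\Phi(-\epsilon S_2),\qquad\text{with}\qquad \frac{\partial_2L}{\partial_1L}=e^{\epsilon^2YD}.\tag{3}$$

**Levels.** Define the *level* $\lambda$ of a state by $L(S)=2\Phi(-\epsilon\lambda)$. The level never decreases during a run, and $\lambda\ge\min_kS_k=Y-|D|/2$. For $0\le\lambda=O(M)$, the Gaussian tail estimate gives

$$\log L=-\frac{\gamma\lambda^2}{2M}+O(\log M).\tag{4}$$

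▶ **Lemma 2.** *For $\lambda>0$, the states of level $\lambda$ form a curve $Y=\lambda+f_\lambda(D)$, and states of higher level lie above it. The function $f_\lambda$ is even and strictly convex, with $f_\lambda(0)=0$ and*

$$f_\lambda'(D)=\tfrac12\tanh\big(\tfrac12\epsilon^2D(\lambda+f_\lambda(D))\big).\tag{5}$$

*For $\lambda'>\lambda$, the difference $f_{\lambda'}-f_\lambda$ is strictly increasing in $|D|$. A visit to block $i$ raises a positive level by at most $\Delta_i$.*

**Proof.** For fixed $D$, the loss decreases strictly from 2 to 0 as $Y$ grows, and equals 1 at $Y=0$. Thus the curves exist, are ordered by $\lambda$, and lie in $\{Y>0\}$. They are even by symmetry, and implicit differentiation using (3) gives (5). For $D>0$, the right side of (5) is positive, and is therefore strictly increasing in $D$. It is strictly increasing in $\lambda$ because the curves are ordered.

Finally, if a visit leads from $(Y,D,\lambda)$ to $(Y',D',\lambda')$, then
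$$\lambda'\le Y'-f_\lambda(D')\le\lambda+|Y'-Y|+|D'-D|/2\le\lambda+\Delta_i.\qquad◀$$

In particular, $\lambda\le Y$ at positive levels. Let $Y_{\max}$ be the largest mean of a selection, and let $\lambda^\star$ be the optimal level. The selection attaining $Y_{\max}$ depends only on the $y_{ij}$. Its imbalance is therefore Normal with mean $O(\sqrt M)$ and variance $2M$. Hence, for every $\eta>0$, w.o.p.

$$|Y_{\max}-\mu M/\sqrt2|\le\eta M,\qquad Y_{\max}-\eta M\le\lambda^\star\le Y_{\max}.\tag{6}$$

## 3 A Lower Bound for Block Coordinate Descent

By (4) and (6), it suffices to show that a run ends with $Y\le Y_{\max}-\Omega(M)$. Some blocks have a copy that would raise $Y$ slightly while changing $D$ greatly. BCD accepts such a copy only if it reaches the block with a large imbalance. We show that such visits are too expensive to correct all these blocks.

By (2), we can fix constants $\beta_+$ and $\theta$ with

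$$\beta_+>\frac{\gamma\mu}{\sqrt2},\qquad 3\beta_+<\theta<\frac{\mu C}{2(C-1)}.\tag{7}$$

### 3.1 A Family of Potentials

Call copy $j$ of block $i$ a *best reply to $r$ at level $\lambda>0$* if it maximizes $y_{ij}-f_\lambda(r+d_{ij})$. Let $\rho_{i\lambda}(r)$ be the value $d_{ij}$ of the best reply with the smallest index.

▶ **Lemma 3.**

*(a) If a visit to block $i$ ends at level $\lambda>0$, the selected copy is a best reply at that level to $r=D-d_{ic_i}$.*

*(b) If $j,j'$ are best replies to $r<r'$, respectively, at one level, then $d_{ij'}\le d_{ij}$.*

*(c) If $j,j'$ are best replies to $r$ at levels $\lambda<\lambda'$, respectively, then $|r+d_{ij'}|\le|r+d_{ij}|$.*

**Proof.** In (a), the selected state lies on the curve of level $\lambda$, and all alternatives lie on or below it. For (b), add the two optimality inequalities and use strict convexity. For (c), adding them gives $(f_{\lambda'}-f_\lambda)(r+d_{ij'})\le(f_{\lambda'}-f_\lambda)(r+d_{ij})$, and Lemma 2 applies. ◀

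For a parameter $B\ge0$, let $\psi(x)=\int_{-\infty}^xe^{\theta\min(s,B)}\,ds$. Define the *potential* of a selection of positive level by

$$\Psi=\psi(D)+\sum_{i=1}^Me_i,\qquad e_i=\int_{\mathbb R}\big[\psi'(s+\rho_{i\lambda}(s))-\psi'(s+d_{ic_i})\big]_+\,ds.\tag{8}$$

Since $\rho_{i\lambda}\le d_{ic_i}+\Delta_i$, we have $0\le e_i\le e^{\theta B}\Delta_i$.

Consider a visit to block $i$ that ends at level $\lambda$. Write $\rho=\rho_{i\lambda}$ and $r=D-d_{ic_i}$; the visit does not change $r$. Set

$$I(d)=\int_{-\infty}^r\big[\psi'(s+d)-\psi'(s+\rho(s))\big]_+ds+\int_r^\infty\big[\psi'(s+\rho(s))-\psi'(s+d)\big]_+ds.\tag{9}$$

The *dissipation* of the visit is $I(d_{ij})\ge0$, where $j$ is the copy held before the visit.

▶ **Lemma 4.** *Any sequence of visits starting at a positive level with potential $\Psi$ has total dissipation at most $\Psi+(C-1)\sum_i\psi(\Delta_i)$.*

**Proof.** Update (8) in two steps for each visit: first replace $\lambda$ by the new level, and then replace the copy.

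In the second step, splitting the integral (8) at $r$ shows that a copy with value $d$ gives

$$\psi(r+d)+e_i=\int_{-\infty}^r\psi'(s+\rho(s))\,ds+I(d).$$

By Lemma 3(a,b), $I$ vanishes for the newly selected copy. Thus this step lowers the potential by exactly the dissipation.

In the first step, a change from $\lambda$ to $\lambda'$ raises each $e_i$ by at most

$$\int_{\mathbb R}\big[\psi'(s+\rho_{i\lambda'}(s))-\psi'(s+\rho_{i\lambda}(s))\big]_+\,ds.$$

Fix $s$ and sum the integrand over all visits. If $s+\min_jd_{ij}\ge0$, every term is zero by Lemma 3(c). For all but finitely many other $s$, distinct values $d_{ij}$ give distinct values $|s+d_{ij}|$. Lemma 3(c) then shows that $\rho_{i\lambda}(s)$ changes at most $C-1$ times. Each change contributes at most $\psi'(s+\max_jd_{ij})$. Integrating over $s<-\min_jd_{ij}$ gives at most $(C-1)\psi(\Delta_i)$. Since the final potential is non-negative, the lemma follows. ◀

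### 3.2 The First Sweep

The greedy initialization depends on the scores, so we treat it separately.

▶ **Lemma 5.** *If $K_1=K_2$, then for every $\eta>0$ the greedy selection has level at least $(\mu/\sqrt2-\eta)M$ w.o.p.*

*If $K_1<K_2$, there is $\delta_0\in(0,1/3]$ such that, with $n=\lfloor\delta_0M\rfloor$, the following holds w.o.p. Each of the first $n$ visits of the greedy run selects the copy with the largest first score, and after these visits $D\le0$ and $\lambda\ge M/A$.*

The proof is in Appendix A.1. By symmetry assume $K_1\le K_2$, and put $n=\lfloor M/3\rfloor$ when $K_1=K_2$. We analyze two types of start:

- **Type I.** Every block holds copy 1.
- **Type II** (for $K_1<K_2$). The first $M-n$ blocks hold their greedy copies. Each of the last $n$ holds its copy with the largest first score.

After relabeling copies, any start independent of the scores is of type I. By Lemma 5, the greedy run after its first $n$ visits coincides w.o.p. with a type II run, up to a cyclic relabeling of the blocks.

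▶ **Proposition 6.** *There are constants $\beta_->0$ and $A_0$, independent of $B$, such that for either type of start and every fixed $B\ge0$, w.o.p.:*

*(a) from visit $\lceil M/2\rceil$ onwards, $\epsilon^2\lambda\in[\beta_-,\beta_+]$;*

*(b) the total dissipation of all visits after the first sweep is at most $A_0M$.*

The proof, in Appendix A.3, bounds the potential at the end of the first sweep and applies Lemma 4.

### 3.3 Forcing Dissipation

A block is a *relay* with parameters $p>q>0$ if it has two copies, called *down* and *up*, such that:

- the score vector $g_{ij\bullet}$ of up minus that of down is $(p,-q)$;
- every other copy is smaller than down in both coordinates.

After its first visit, a relay is always up or down. Its *thresholds* $l$ and $u=l+p+q$ at level $\lambda>0$ are determined by $f_\lambda(u)-f_\lambda(l)=(p-q)/2$. The thresholds of a visit are those at the level where it ends. By Lemma 3(a), immediately after a visit,

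$$\text{up}\ \Rightarrow\ D\le u,\qquad\qquad\text{down}\ \Rightarrow\ D\ge l.\tag{10}$$

One relay can switch with almost no dissipation, but three suitably arranged relays cannot. Let $G=1+11\beta_+$, and fix $P\ge2$ with $\log(\beta_-P/2)\ge G+1+7\beta_+$. For $\kappa\ge1$, a *damper* consists of three consecutive relays, each with $\Delta_i\le3P$, whose parameters lie in these ranges:

| Relay | $p$ | $\log(p/q)$ |
|---|---|---|
| 1 | $[1,2]$ | $[\kappa,\kappa+1]$ |
| 2 | $[P,P+1]$ | $[\kappa,\kappa+1]$ |
| 3 | $[1,2]$ | $[\kappa+G,\kappa+G+1]$ |

For each relay, $q$ ranges over an interval of length at least $e^{-\kappa}/A$. The Gaussian density is bounded below on compact sets, so three given consecutive blocks form a damper with probability at least $e^{-3\kappa}/A$.

▶ **Lemma 7.** *For every $\kappa\ge1$ there is $B\ge0$ such that the following holds for large $M$. Suppose all visits to a damper end at levels with $\epsilon^2\lambda\in[\beta_-,\beta_+]$, and some visit to its third relay ends with $D>B$. Then either its second relay is down at the end of the run, or a visit to the damper in a later sweep dissipates at least $e^{\theta\kappa/\beta_+}/A$.*

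**Proof.**

*Location of the thresholds.* Put $\beta=\epsilon^2\lambda$. By (5), $f_\lambda(D)-\beta^{-1}\log\cosh(\beta D/2)\to0$ as $M\to\infty$, uniformly for bounded $D$ and $\beta\in[\beta_-,\beta_+]$. The limit function is strictly convex, and for fixed $\kappa$ the parameters range over a compact set. The thresholds therefore converge uniformly to those of the limit function, which satisfy

$$e^{\beta l}=\frac{1-e^{-\beta p}}{e^{\beta q}-1},\qquad e^{\beta u}=\frac{e^{\beta p}-1}{1-e^{-\beta q}}.$$

With $m=\log(p/q)$, these formulas imply

$$\beta l\le m\le\beta u,\qquad\beta l\le m-\log(\beta p),\qquad\beta u\ge m+\log(\beta p/2).$$

Relays 1 and 3 have $u-l\le4$. By the choice of $G$ and $P$, each of the limiting gaps $l_1-l_2$, $l_3-u_1$ and $u_2-u_3$ is at least 3. By Lemma 2, $\beta$ changes by $O(1/M)$ during three consecutive visits to the damper. For large $M$, its thresholds within any one sweep thus satisfy

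$$l_2+2\le l_1,\qquad u_1+2\le l_3,\qquad u_3+2\le u_2.\tag{11}$$

All thresholds are at least $\kappa/\beta_+-3P-1$, and are bounded above in terms of $\kappa$. Choose $B$ to exceed this upper bound by $9P$.

*Costly moves.* Call a move *costly* if it goes up from $D\le l-1$, or down from $D\ge u+1$. By (9), its dissipation is at least the integral of $\psi'(x+p+q)-\psi'(x)$ over $[l-1,l]$ or $[l,l+1]$, respectively. Since $p+q\ge1$ and $u+1\le B$, this is at least
$$(e^\theta-1)e^{\theta(l-1)}\ge e^{\theta\kappa/\beta_+}/A.$$

*A costly move must occur.* Suppose relay 3 is left with $D>B$ in sweep $t_0$. In that sweep all three relays are left with $D>B-6P$, so they are down by (10). Suppose relay 2 next moves up in sweep $t>t_0$, and that the damper makes no costly move after sweep $t_0$.

In sweep $t$, relay 2 is entered with $D\le l_2\le l_1-2$. By (10), relay 1 is then up. It did not move in this sweep, since that move would have been costly.

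Hence relay 1 was left up in sweep $t-1$. In particular $t-1>t_0$, so relay 2 did not move in sweep $t-1$. In that sweep relay 3 was therefore entered with $D\le u_1<l_3$, and by (10) it was left up.

The move of relay 2 in sweep $t$ is not costly, so it ends with $D>u_2-1\ge u_3+1$. By (10), relay 3 must now move down. This move is costly, a contradiction. ◀

### 3.4 Proof of Theorem 1

Consider a run of type I or II. We choose $\kappa$ below and take $B$ from Lemma 7.

**Blocks that rarely move.** Let $\mathcal J=[-N-1,-N]\times[N+2,N+3]$, where $N\ge B+1$. Adding a vector of $\mathcal J$ to the state raises $Y$ by an amount in $[1/2,3/2]$, and changes $D$ by some $a\le-2N$. If $D\le B$ and $\epsilon^2\lambda\ge\beta_-$, convexity and (5) give

$$f_\lambda(D+a)-f_\lambda(D)\ge f_\lambda(B+a)-f_\lambda(B)\ge\frac1{\beta_-}\log\cosh\frac{\beta_-(2N-B)}2-\frac B2.$$

Fix $N$ so that the right side exceeds $3/2$. Then no such change is improving.

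Call a block *quiet* if its starting copy has score vector $g\in[-1,1]^2$, and every other copy has its score vector in $g+\big((-\infty,0)^2\cup\mathcal J\big)$. A quiet block is *stubborn* if some copy lies in $g+\mathcal J$. A quiet block keeps its starting copy as long as every visit to it begins with $D\le B$ and $\epsilon^2\lambda\ge\beta_-$.

Divide the last $n$ blocks into consecutive quadruples, ignoring any remainder. Call a quadruple *complete* if it consists of a damper followed by a quiet block. A block is quiet with probability at least $1/A$, regardless of $N$. So w.o.p. there are at least $3m$ complete quadruples, where $m=e^{-3\kappa}M/A_1$ for a constant $A_1$ independent of $\kappa$.

**Revealing the scores gradually.** Reveal all scores, except that for the fourth block of each complete quadruple we reveal only its starting copy, the score of that copy, and the fact that it is quiet.

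Given this information, the hidden blocks are independent. In each of them, the other copies are independent Gaussians conditioned to lie in $g+\big((-\infty,0)^2\cup\mathcal J\big)$. This is also true for type II, because every vector in this set has a smaller first coordinate than $g$. Each hidden block is therefore stubborn with probability at least some constant $\pi=\pi(N)>0$.

Now follow the run. *Expose* a hidden block when it is first reached with $D>B$ or $\epsilon^2\lambda<\beta_-$. Until then it does not move, so the entire run is determined by the revealed information. At the end, the unexposed blocks are consequently still independent, with unchanged conditional laws. By a Chernoff bound, w.o.p. the following implication holds: if at least $m$ blocks remain unexposed, then at least $\pi m/2$ of them are stubborn.

**Counting.** Work on the event of Proposition 6. By part (a), every exposure occurs with $D>B$, so Lemma 7 applies to the preceding damper. By part (b), at most $Ae^{-\theta\kappa/\beta_+}M$ dampers satisfy the second alternative of that lemma. Since $\theta/\beta_+>3$, we can fix $\kappa$ so that this number is at most $m$.

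Among the remaining complete quadruples, either $m$ have their second relay down at the end, or $m$ have an unexposed fourth block. A second relay that is down, and a stubborn block that never moves, each fall short of $\max_jy_{ij}$ by at least $1/2$. Thus w.o.p. the run ends with

$$0<\lambda\le Y\le Y_{\max}-\pi m/4=Y_{\max}-\Omega(M).\tag{12}$$

Together with (4) and (6), this gives a loss ratio of $e^{\Omega(M)}$. The ratio is at most $e^{O(M)}$ by the same two equations.

For a sufficiently small $\tau$, a union bound over the $C$ constant selections and the at most $e^{\tau M}$ random starts proves (i). The type II case proves (ii). The claim for $K_1=K_2$ follows from Lemma 5, (4) and (6). ◀

## 4 Better Initialization and Running Time

The instances of Theorem 1 are not themselves hard to approximate. The standard rounding argument for multiple-choice knapsack [12] gives a much better starting point.

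▶ **Proposition 8.** *In the model of Section 2.1, with $C,\sigma,K_1,K_2$ fixed, rounding one linear program gives a selection of loss at most $e^{O(\sqrt{\log M})}\mathcal L^\star$ with probability tending to one.*

**Proof.** Allow a convex combination of copies in each block, and maximize $v$ subject to $S_1\ge v$ and $S_2\ge v$. The optimal value $v^\star$ satisfies $\mathcal L^\star\ge\Phi(-\epsilon v^\star)$.

An optimal vertex has at most $M+1$ positive copy variables, so at most one block is fractional. Choosing any copy in that block gives loss at most $2\Phi(-\epsilon(v^\star-\Delta))$, where $\Delta=\max_i\Delta_i$. Since $\phi(x)/\Phi(-x)\le1+x_+$, the logarithm of the ratio is at most $\log2+\epsilon\Delta(1+\epsilon v^\star_+)$. With probability tending to one, $\Delta=O(\sqrt{\log M})$ and $v^\star\le Y_{\max}=O(M)$. ◀

For a single threshold trait, every run stops within two sweeps. A second trait changes this in the worst case.

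▶ **Theorem 9.** *For every $h\ge1$ there is an instance of the loss (1), with $C=2$ and $M=3h+2$, on which the run from the whole-genome initialization takes at least $2^{h+1}-2$ sweeps. After standardizing the arguments of $\Phi$, its scores are rationals with $O(h)$ bits.*

The construction, a binary counter, is given in Appendix B.

## 5 Discussion

For two threshold traits under condition (2), neither running BCD to convergence nor restarting it $e^{\tau M}$ times makes up for a poor initialization. The greedy initialization attains the optimal exponent exactly when the two prevalences agree. The simulations in [13] use equal prevalences, so experiments with unequal prevalences and many blocks would be informative. Proposition 8 suggests adding a linear-programming initialization to the algorithm.

Theorem 1 is asymptotic, and its constant $\tau$ is very small. It does not conflict with the observations for $M\le23$. It also concerns relative loss. Both BCD's loss and the optimal loss tend to zero, so the additive gains defined in [13] agree in the limit. By (12), however, BCD forfeits a constant fraction of the attainable mean score.

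Three questions remain open. The first is whether the theorem extends to three or more traits, where the imbalance is a vector and Lemma 3(b) has no direct analogue. The second is whether condition (2) can be removed. The third is the exact order of the ratio of the greedy run when the prevalences are equal.

## A Analysis of the First Sweep

### A.1 The greedy initialization

**Proof of Lemma 5.** Let $w_k=\phi(z_k/\sqrt{1-\sigma^2})$. As $M\to\infty$ with $g_i$ fixed, Taylor expansion shows that the greedy copy converges almost surely to the maximizer of $\langle w,g_{ij\bullet}\rangle$. By dominated convergence, its expected score vector tends to $\mu w/\|w\|_2$. The selected vectors are independent and uniformly sub-Gaussian. Hence, for each $\eta>0$, the greedy state is w.o.p. within $\eta M$ of $M\mu w/\|w\|_2$. Since $\lambda\ge\min_kS_k$, this proves the claim for $K_1=K_2$.

If $K_1<K_2$, then $0<w_1<w_2$. So for some constant $a>0$, w.o.p. $\min_kS_k\ge2aM$ and $D\le-2aM$. Choose $\delta_0\le1/3$ with $\delta_0\mathbb E\Delta_1<a$, so that w.o.p. $\sum_{i\le n}\Delta_i\le aM$.

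Every state obtained by changing the first $n$ blocks, and every convex combination of these states, then has $\min_kS_k\ge aM$ and $D\le-aM$. At all these states, (3) gives $\partial_1L/\partial_2L\ge e^{\gamma a^2M}$. W.o.p., any two first scores in a block differ by at least $e^{-\gamma a^2M/2}$. In the first $n$ blocks, the second scores differ by at most $aM$. So the first score decides each of the first $n$ visits. ◀

### A.2 Concentration and drift

Let $S^t$ be the state after $t\le M$ visits, with mean $Y_t$, imbalance $D_t$ and level $\lambda_t$. The initial state depends on every block, so $g_t$ is not independent of $S^{t-1}$. The next lemma shows that this dependence can be ignored.

▶ **Lemma 10.** *Let $F_1,\dots,F_M$ be measurable functions with $|F_t(S,g_t)|\le a(1+\Delta_t)$ for a constant $a$. For fixed $S$, put $\bar F_t(S)=\mathbb EF_t(S,g_t)$. For either type of start and every $\eta>0$, w.o.p.*

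$$\max_{t\le M}\Big|\sum_{i\le t}\big(F_i(S^{i-1},g_i)-\bar F_i(S^{i-1})\big)\Big|\le\eta M.$$

**Proof.** The starting copy of block $t$ depends only on $g_t$, so $S^t$ is a function of $S^{t-1}$ and $g_t$. Run this recursion from a deterministic vector $s$ in place of $S^0$. The summands then become uniformly sub-Gaussian martingale differences. By the sub-Gaussian Azuma inequality, one of the first $M-1$ partial sums exceeds $\eta M/2$ in absolute value with probability $e^{-\Omega(M)}$, uniformly in $s$.

Given $g_1,\dots,g_{M-1}$, the true $S^0$ is a translate of one of the $C$ Gaussian vectors of block $M$. Its conditional density is therefore at most $C/(2\pi)$. Also, w.o.p. $S^0\in[-M^2,M^2]^2$. Integrating over this square multiplies the failure probability by only $O(M^4)$. Finally, the last summand is w.o.p. at most $\eta M/2$ in absolute value. ◀

▶ **Lemma 11.** *Fix a state $S$. Let $\dot Y$ and $\dot D$ be the changes caused by visiting an independently drawn block that holds its starting copy.*

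*(a) For type I, $\mathbb E\dot Y\ge c_0$ for a constant $c_0>0$.*

*(b) There is a constant $\Lambda$ such that, for both types and large $M$, the conditions $Y\ge\Lambda$ and $D\ge\Lambda(1+M/Y)$ imply $\mathbb Ee^{\theta\dot D}\le1-1/A$.*

**Proof.** We omit the block index.

(a) Let $J$ be the selected copy, so that $\mathbb E\dot Y=\sum_j\mathbb E[y_j\mathbf 1_{J=j}]$. With all other $y$ and $d$ variables fixed, monotonicity of the loss shows that $\{J=j\}$ has the form $\{y_j>v_j\}$, up to a null set. The $j$th term thus equals $\mathbb Ee^{-v_j^2}/(2\sqrt\pi)\ge0$. A copy that dominates all others is selected, and a dominated copy is not. Hence $|v_1|\le\max_{j\ne1}|y_j|+\max_j|d_j|$, which bounds the first term below independently of $S$.

(b) Now let $J$ be the copy with the largest second score, and let $\xi$ be the change in $D$ on moving to $J$. We first show that $\mathbb Ee^{\theta\xi}\le1-1/A$.

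For type II, the starting copy is undominated, so $\xi\le0$. Moreover, $\xi\le-1$ with probability bounded away from zero. For example, this happens when one copy is near $(3w_2/w_1,0)$, another is near $(0,1)$, and the rest are near the origin.

For type I, $\xi=0$ if $J=1$. By symmetry, it remains to condition on $J=2$. Then $\xi=(g_{21}-g_{11})-W$ with $W=g_{22}-g_{12}$, where the first term is $N(0,2)$ and independent of $W$. Also, $\mathbb E[W\mid J=2]=\mu C/(C-1)$.

Prékopa's theorem [9] implies that the Gaussian measure of a translate of a convex set is log-concave in the translation. Apply this to the convex cone $\{J=2\}$. Completing the square shows that $\log\mathbb E[e^{tW}\mid J=2]-t^2$ is concave in $t$, and so lies below its tangent at zero. By (7),

$$\mathbb E[e^{\theta\xi}\mid J=2]\le\exp\Big(2\theta^2-\frac{\theta\mu C}{C-1}\Big)<1.$$

It remains to compare $\dot D$ with $\xi$. Let $\mathcal E$ be the event that $\Delta\le\Gamma$ and any two second scores differ by at least $1/\Gamma$. Choose $\Lambda\ge2\Gamma$ with $e^{\gamma\Lambda/4}>\Gamma^2$. On $\mathcal E$, equation (3) gives $\partial_2L/\partial_1L>\Gamma^2$ throughout the convex hull of the candidate states, so $\dot D=\xi$. Therefore
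$$\mathbb Ee^{\theta\dot D}\le\mathbb Ee^{\theta\xi}+\mathbb E[e^{\theta\Delta}\mathbf 1_{\mathcal E^c}].$$
The last term tends to zero as $\Gamma\to\infty$, so a large constant $\Gamma$ suffices. ◀

### A.3 Proof of Proposition 6

**Growth of the level.** We claim that there is $c_1>0$ such that, for every fixed $\delta\in(0,1]$, w.o.p.

$$\lambda_{\lceil\delta M\rceil}\ge c_1\delta M.\tag{13}$$

For type II, this follows from Lemma 5. For type I, Lemmas 10 and 11(a) show that for every $\eta>0$, w.o.p. $Y_t\ge c_0t-\eta M$ for all $t\le M$.

Fix $\zeta\in(0,1)$ and put $t_1=\lceil\zeta M\rceil$. W.o.p. $|D_t|\le|D_0|+\sum_{i\le t_1}\Delta_i\le A\zeta M$ for $t\le t_1$, and $Y_t\ge c_0\zeta M/2$ for $t\ge t_1$. By Lemma 11(b) and Jensen's inequality, there is a constant $b_\zeta$ such that from time $t_1$ on, $\mathbb E\dot D\le0$ whenever $D\ge b_\zeta$.

Apply Lemma 10 to $\dot D$ over the interval since $D$ last rose above $b_\zeta$, or since $t_1$ if that is later. As $\max_i\Delta_i\le\zeta M$ w.o.p., this gives $D_t\le A\zeta M$ for all $t\le M$. Exchanging the traits gives the same bound for $-D_t$. Hence $\lambda_t\ge Y_t-|D_t|/2\ge c_0t-A\zeta M$. Taking $\zeta$ small relative to $\delta$ proves (13), with $c_1=c_0/2$.

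Part (a) follows with $\beta_-=\gamma c_1/2$. Its upper bound comes from (6) and (7).

**The imbalance.** Put $\delta=e^{-\theta B}/2$ and $t_0=\lceil\delta M\rceil$. For both types, w.o.p.

$$\sum_{i\le t_0}\Delta_i\le A\delta M,\qquad D_{t_0}\le A\delta M.\tag{14}$$

For a state of level at least $\Lambda$, define $b=\Lambda(1+M/\lambda)$ and $Z=D-b$. From time $t_0$ on, $b_t$ is non-increasing. By (13), it is bounded by a constant depending on $B$.

Since $\log\psi'$ is non-decreasing and $\theta$-Lipschitz,
$$\psi(z+x)-\psi(z)\le\psi'(z)\,\frac{e^{\theta x}-1}\theta\qquad\text{for all }x,z\in\mathbb R.$$

Let $F_t=\psi(Z+\dot D)-\psi(Z)$ for $t>t_0$ and $\lambda\ge\Lambda$, and let $F_t=0$ otherwise. Then $|F_t|\le e^{\theta B}\Delta_t$. In the first case, $\bar F_t\le A-\psi'(Z_+)/A$. For $Z\ge0$ this follows from Lemma 11(b), since $Y\ge\lambda$. For $Z<0$ it follows from $\psi'(Z)\le1$ and $\mathbb Ee^{\theta\Delta_t}\le A$.

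Summing the increments gives

$$\psi(Z_M)\le\psi(Z_{t_0})+\sum_{t>t_0}F_t(S^{t-1},g_t)+e^{\theta B}b_{t_0}.$$

By (14) and the choice of $\delta$, we have $\psi(Z_{t_0})\le AM$. Also, $\psi(D_M)\le\psi(Z_M)+e^{\theta B}b_M$. Lemma 10 with $\eta=1$ now shows that w.o.p.

$$\psi(D_M)+\sum_{t>t_0}\psi'\big((Z_{t-1})_+\big)\le AM.\tag{15}$$

**The block terms.** Evaluate (8) at the end of the first sweep. By (14), $\sum_{t\le t_0}e_t\le AM$. For $t>t_0$, write $Z_+=(Z_{t-1})_+$. We claim that

$$e_t\le A\,\Delta_t\,\psi'(Z_++3\Delta_t).\tag{16}$$

If $Z_++\Delta_t\ge B$, this follows from $e_t\le e^{\theta B}\Delta_t$. Otherwise, $z=Z_++b_{t-1}+2\Delta_t$ is bounded independently of $M$, and $z\ge D_t+\Delta_t$.

Let $j$ be the copy selected at visit $t$. Suppose the integrand of $e_t$ is positive at $s=x-d_{tj}$. Then some best reply $j'$ to $s$ at level $\lambda_M$ has $a=d_{tj'}-d_{tj}>0$. By convexity and Lemma 3(a),

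$$a\,f'_{\lambda_M}(x)\le y_{tj'}-y_{tj}\le a\,f'_{\lambda_t}(z).$$

Using (5) and $0\le f_\lambda(D)\le|D|/2$, we obtain $x\lambda_M\le z(\lambda_t+z/2)$. Since $\lambda_t\le\lambda_{t-1}+\Delta_t$ and $\lambda_M\ge c_1M$, for large $M$ this gives

$$x\le\frac{z\lambda_{t-1}}{\lambda_M}+1\le x^\star\equiv Z_++2\Delta_t+\Lambda+\frac\Lambda{c_1}+1.$$

Consequently,
$$e_t\le\int_{-\infty}^{x^\star}\big(\psi'(x+\Delta_t)-\psi'(x)\big)\,dx\le\Delta_t\,\psi'(x^\star+\Delta_t),$$
which proves (16).

The right side of (16) is at most $Ae^{\theta B}\Delta_t$. For a fixed state, its expectation is at most $A\psi'(Z_+)$. Lemma 10 and (15) therefore give $\Psi\le AM$ w.o.p. at the end of the first sweep.

Finally, the variables $\psi(\Delta_i)$ are independent and sub-Gaussian, with mean at most $\mathbb Ee^{\theta\Delta_1}/\theta$. So w.o.p. $\sum_i\psi(\Delta_i)\le AM$. None of the constants $A$ depends on $B$, and Lemma 4 gives part (b). ◀

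## B Worst-Case Number of Sweeps

**Proof of Theorem 9.** We first construct an instance for an auxiliary quadratic loss. Each block has an interval $[l_i,u_i]$ and a variable $x_i\in\{0,1\}$, read as down or up. Put

$$U=U_0+\sum_i(u_i-l_i)x_i,\qquad V=-\sum_i(u_i^2-l_i^2)x_i,\qquad F=U^2+V.$$

Moving up lowers $F$ exactly when $U<l_i$. Moving down lowers it exactly when $U>u_i$. With $w_j=8^j$, use these blocks in the order listed:

| Blocks | Interval |
|---|---|
| $\mathsf P_1,\dots,\mathsf P_h$ | $[1/2,\ w_j+1/2]$ |
| $\mathsf Q_h,\dots,\mathsf Q_1$ | $[-3w_j/2,\ w_j/2]$ |
| $\mathsf K$ | $[-1/2,\ 1/2]$ |
| $\mathsf R_h,\dots,\mathsf R_1$ | $[-w_j/2,\ w_j/2]$ |

Bit $j$ of a counter is 0 if $(\mathsf P_j,\mathsf Q_j,\mathsf R_j)$ is (down, up, down), and 1 if it is (up, down, up). Choose $U_0$ so that $U=0$ when all bits are 0 and $\mathsf K$ is down. With $\mathsf K$ down, every counter value then has $U=0$.

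Suppose a sweep begins in such a state. Let $k$ be the lowest zero bit, and put $s=\sum_{j<k}w_j=(w_k-8)/7$. The next two sweeps make exactly these moves:

| Sweep | Move | $U$ afterwards |
|---|---|---|
| 1 | $\mathsf P_k$ up | $w_k$ |
| 1 | $\mathsf Q_k$ down | $-w_k$ |
| 1 | $\mathsf Q_{k-1},\dots,\mathsf Q_1$ up | $-w_k+2s$ |
| 1 | $\mathsf K$ up | $-w_k+2s+1$ |
| 1 | $\mathsf R_k$ up | $2s+1$ |
| 1 | $\mathsf R_{k-1},\dots,\mathsf R_1$ down | $s+1$ |
| 2 | $\mathsf P_1,\dots,\mathsf P_{k-1}$ down | $1$ |
| 2 | $\mathsf K$ down | $0$ |

The listed moves in sweep 1 are strictly improving because $2s+1<w_k/2$. In sweep 2, each $\mathsf P_j$ with $j<k$ is reached with $U\ge w_j+1$.

No other move occurs. In sweep 1, the blocks $\mathsf P_j$ with $j<k$ are up and are reached with $U=0$, so they stay up. At every other unlisted visit, $U$ lies strictly inside the block's interval.

Thus two sweeps increment the counter, with no ties, and the run from zero takes at least $2(2^h-1)$ sweeps.

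Label the starting state of each block as copy 1. Append one more block whose copy 2 raises $V$ by an integer exceeding the range of $F$. This block never moves, and it makes $(1,\dots,1)$ the whole-genome initialization.

Finally, choose the scores so that the two standardized totals $((\boldsymbol X_{\mathbf c})_k-z_k)/\sqrt{1-\sigma^2}$ equal $1\pm\eta U-\eta^2V/2$. Both expressions are additive over blocks. Since $|U|,|V|\le2^{O(h)}$, Taylor expansion at 1 gives

$$\mathcal L=2\Phi(-1)+\phi(1)\,\eta^2\big(F+O(\eta\,2^{O(h)})\big).$$

The function $F$ is integer-valued. A suitable $\eta=2^{-\Theta(h)}$ therefore preserves all strict comparisons of $F$, and so preserves the run. ◀
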